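# Optimal estimation of the jump coefficient of a smooth periodic jump diffusion: small jumps can replace a small sampling step

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scalar jump diffusion is observed at times $0,\Delta,\dots,n\Delta$. The step $\Delta$ is bounded, possibly fixed, and $n\Delta$ grows at least like a power of $n$. The coefficients are unknown, infinitely smooth, periodic and non-degenerate. The Lévy measure $\nu$ is unknown and carried by $[-\delta,\delta]$, $\delta\le1$. We estimate the infinitesimal moments $M_p$, $p\ge 3$, which include $M_4=\xi^4\int z^4\nu(dz)$ when the jump coefficient is $\xi(x)$. If the product $\delta\Delta$ is polynomially small in $n$, the minimax rate is
$$\delta^{p-2}\wedge\frac{(\delta+\sqrt\Delta)^{p-1}}{\sqrt{n\Delta}},$$
as for a Lévy process. This holds exactly for smooth averages of $M_p$, and up to $n^{\varepsilon}$ in uniform norm. In particular, the jump coefficient can be recovered at a fixed step from jumps much smaller than the Brownian increments. The condition on $\delta\Delta$ is necessary in our class, where $\xi$ may also depend on the mark of the jump: if $\delta\Delta=n^{-o(1)}$, then for suitable smoothness constants no estimator has a polynomial rate in uniform norm.

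**Keywords:** jump diffusions, infinitesimal moments, low frequency data, minimax rates.

**Subject classification:** 62G05, 62M05, 62C20.

## 1 Introduction

Let $X$ solve the equation
$$dX_t=b(X_t)dt+\sigma(X_t)dW_t+\int \xi(X_{t^-},z)\,z\,\big(\mu(dz,dt)-\nu(dz)dt\big),\tag{1}$$
where $W$ is a Brownian motion and $\mu$ is an independent Poisson measure with intensity $\nu(dz)dt$. When $\xi$ does not depend on $z$, the last term is $\xi(X_{t^-})dL_t$ for a centred Lévy process $L$. We call this case the *multiplicative model*. None of $b,\sigma,\xi,\nu$ is known. From $X_0,X_\Delta,\dots,X_{n\Delta}$ we want to estimate the infinitesimal moments, also called Kramers–Moyal coefficients:
$$M_1=b,\qquad M_2=\sigma^2+\int \xi^2(\cdot,z)z^2\nu(dz),\qquad M_p=\int\xi^p(\cdot,z)z^p\nu(dz)\quad(p\ge3).$$
In the multiplicative model, $M_4^{1/4}$ is the jump coefficient under the normalisation $\int z^4\nu(dz)=1$.

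The usual estimators require $\Delta\to0$. Bandi and Nguyen (2003) smooth powers of the increments with a kernel. Mancini and Renò (2011), Park and Wang (2021) and Schmisser (2019) separate the jumps with a threshold. Our starting point is Schmisser (preprint), who regresses $(X_{(k+1)\Delta}-X_{k\Delta})^4/\Delta$ on $X_{k\Delta}$. For $\xi$ of regularity $\alpha$, she obtains an adaptive estimator of $\xi^4$ with squared risk of order $(n\Delta)^{-2\alpha/(2\alpha+1)}+\Delta$, whatever the jump activity.

A fourth moment does not need to locate the jumps, so it might also work for jumps that no threshold can see. However, jumps of size at most $\delta$ and bounded total variance give $M_4\lesssim\delta^2$, while the Brownian part adds about $3\sigma^4\Delta$ to the mean of the statistic. The remainder therefore hides the signal as soon as $\delta\lesssim\sqrt\Delta$. We ask how much of this remainder is really caused by discrete sampling.

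Several partial answers are known. Expansions in powers of $\Delta$ reduce the bias (Stanton (1997), Rydin Gorjão et al. (2021), and Amorino and Gloter (2020) for a parametric drift), but a truncated expansion leaves a bias when $\Delta$ is fixed. For Lévy processes, Reiß (2013) and Carpentier et al. (2021) use cumulants to detect very small jumps at any frequency. For diffusions without jumps, eigenfunctions of the transition operator allow estimation at a fixed step (Hansen et al. (1998), Kessler and Sørensen (1999), Gobet et al. (2004), Chorowski (2018)). Aït-Sahalia (2002) gives a necessary condition for a transition density to come from a diffusion.

We assume that the coefficients are smooth, periodic and non-degenerate, that $\nu$ is carried by $[-\delta,\delta]$ with $\delta\le1$, that $\Delta$ is bounded, and that $n\Delta\ge n^{c_0}$ for some $c_0>0$. With $I_p=\int|z|^p\nu(dz)$, we prove the following.

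1. For every even $J\ge4$, there is an estimator of $M_4$ whose squared risk in a negative Sobolev norm is at most of order
$$\frac{I_8}{n\Delta}+\frac{\Delta^2}{n}+\Delta^{2J}I_J^2 .$$
The same bound, raised to the power $1-\varepsilon$, holds in uniform norm. The last term is $O((\delta\Delta)^{2J-4})$, so it is negligible for large $J$ if *either* the step *or* the jump size is polynomially small. Theorem 6 gives this for every $M_p$.

2. If $\delta\Delta$ is polynomially small, the rate in the abstract is minimax. If it is not, there is a smoothness class on which no polynomial rate is possible in uniform norm (Corollary 10).

3. In the multiplicative model with $\delta\Delta\to0$, the normalised jump coefficient is estimated with vanishing relative error when $I_4\gg\Delta/\sqrt n+\delta^4/(n\Delta)$. This threshold is sharp, and it is also the threshold for detecting the jumps at all (Corollaries 7 and 8, Theorem 9).

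The impossibility statement in item 2 uses a coefficient $\xi$ that depends slightly on $z$. We do not settle the multiplicative model when $\delta$ and $\Delta$ are both fixed.

The method is as follows. The generator has positive eigenfunctions $u_j$, each equal to an exponential times a periodic function. They are also eigenfunctions of the transition operator, so they are observable at any step. Expanding the eigenvalue equations gives, for $x\in[0,1]$,
$$\sum_{p=1}^{J}\frac{M_p(x)}{p!}\,u_j^{(p)}(x)=\lambda_ju_j(x)+O(I_{J+1}).$$
The main point is that this linear system is invertible at every $x$ when the jumps are weak. Positivity of $\nu$ then shows that a model with large jumps cannot fit the same data. This gives a preliminary estimator of the whole model, which we use to remove the bias of a moment statistic.

Section 2 contains the assumptions. Section 3 constructs the estimator and bounds its risk. Lower bounds are in Section 4 and proofs in Section 5.

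We use the following notation. Periodic means $1$-periodic, $\partial=d/dx$, and $\langle f,g\rangle=\int_0^1f\bar g$. For $s\in\mathbb Z$, $H^s$ is the periodic Sobolev space with norm $\|f\|_s=\|(1+\partial)^sf\|_{L^2(0,1)}$. For $s\ge1$, $H^s$ is an algebra, so that $\|fg\|_{-s}\lesssim\|f\|_s\|g\|_{-s}$. The Dirac mass at $x$ is $\mathsf D_x$. Taken modulo $1$, it belongs to $H^{-1}$. We set $T=n\Delta$. The constants $C,c>0$, and those implicit in $\lesssim$ and $\asymp$, may depend on the constants in the assumptions and on fixed quantities such as $p,J,s,\varepsilon$. They never depend on $n$, $\Delta$, $\delta$ or the model.

## 2 Model and assumptions

Fix a sequence $K=(K_r)_{r\ge0}$ with $K_r\ge2$. Let $\Theta$ be the set of models $\theta=(b,\sigma,\xi,\nu)$, with $\xi$ measurable, that satisfy the following assumption.

**Assumption A1.**

a. *The functions $b$, $\sigma$ and $\xi(\cdot,z)$ are periodic and infinitely differentiable. Their $r$-th derivatives are bounded by $K_r$ for every $r\ge0$.*

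b. *The functions $\sigma$, $\xi$ and $1+z\,\partial_x\xi(x,z)$ are bounded from below by $1/K_0$, for $|z|\le 1$.*

c. *The measure $\nu$ is carried by $[-1,1]\setminus\{0\}$, and $I_2\le K_0$.*

The measure $\nu$ may be zero, singular, or of infinite variation. For $0<\delta\le1$, $\Theta_\delta$ is the subset of $\Theta$ on which $\nu$ is carried by $[-\delta,\delta]$. The model may change with $n$. Periodicity plays the role of the reflecting boundaries in Gobet et al. (2004). We observe $X$ itself, and not only $X$ modulo $1$.

Under A1, equation (1) has a unique strong solution (Applebaum (2009), Chapter 6). With $a=\sigma^2/2$ and $\chi=\chi(x,z)=z\xi(x,z)$, its generator is
$$\mathcal Lf(x)=bf'(x)+af''(x)+\int\big(f(x+\chi)-f(x)-\chi f'(x)\big)\nu(dz).$$
For $\kappa\in\mathbb C$ and periodic $f$, define the periodic functions
$$\mathcal L_\kappa f(x)=e^{-\kappa x}\mathcal L(e^{\kappa\,\cdot}f)(x),\qquad P_t^\kappa f(x)=\mathbb E_x\big(e^{\kappa(X_t-x)}f(X_t)\big).$$
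The next lemma is a Perron–Frobenius theorem with constants that are uniform in $\nu$.

**Lemma 1.** *Let $\theta\in\Theta$ and $s\in\mathbb Z$.*

a. *For $|\kappa|\le1$ and $t>0$,*
$$\|\mathcal L_\kappa f\|_s\lesssim\|f\|_{s+2},\qquad \|P^\kappa_tf\|_s+\sqrt t\,\|P_t^\kappa f\|_{s+1}\lesssim e^{Ct}\|f\|_s .$$

b. *For $\kappa\in[0,1]$ there are a real number $\lambda_\kappa$ and periodic probability densities $h_\kappa,\ell_\kappa$ such that $\mathcal L_\kappa h_\kappa=\lambda_\kappa h_\kappa$ and $\mathcal L^*_\kappa \ell_\kappa=\lambda_\kappa \ell_\kappa$. They satisfy*
$$|\lambda_\kappa|+\|h_\kappa\|_s+\|\ell_\kappa\|_s\lesssim1,\qquad h_\kappa\gtrsim1,\qquad\ell_\kappa\gtrsim1.$$
*If $\langle f,\ell_\kappa\rangle=0$, then $\|e^{-\lambda_\kappa t}P_t^\kappa f\|_s\lesssim e^{-ct}\|f\|_s$.*

In particular $\lambda_0=0$, and $\ell_0$ is the stationary density of $X$ modulo $1$.

**Assumption A2.**

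a. *$X_0$ has density $\ell_0$ on $[0,1)$ and is independent of $(W,\mu)$.*

b. *There are constants $c_0,\Delta_1>0$ such that $\Delta\le\Delta_1$ and $n\Delta\ge n^{c_0}$.*

The constant $\Delta_1$ need not be small.

## 3 Estimation of the jump coefficient

Fix an integer $p\ge1$ and an even integer $J\ge\max(4,p)$. Assume $n\ge2J$, and set
$$N=n-J+1,\qquad m=2J+3,\qquad \kappa_j=j/J,\qquad u_j(x)=e^{\kappa_jx}h_{\kappa_j}(x)\quad(0\le j\le J).$$

### 3.1 From the transition operator to the generator

Consider the periodic matrix
$$\mathbf W(x)=\big(e^{-\kappa_jx}u_j^{(i)}(x)\big)_{0\le i,j\le J}=\big((\partial+\kappa_j)^ih_{\kappa_j}(x)\big)_{0\le i,j\le J}.$$
When it is invertible, let $q_x$ be the linear combination of $u_0,\dots,u_J$ such that $q_x(y)=(y-x)^J+O(|y-x|^{J+1})$ as $y\to x$.

**Lemma 2.** *There is $\varepsilon_0>0$ such that, if $\theta\in\Theta$ and $I_J\le\varepsilon_0$, then*
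$$|\det\mathbf W(x)|\ge\varepsilon_0\quad\text{and}\quad q_x(y)\ge\varepsilon_0(y-x)^J\qquad\text{whenever }|y-x|\le K_0.$$

Objects attached to a second model $\tilde\theta$ carry a tilde. We compare the transitions of two models through
$$d(\theta,\tilde\theta)=\frac1\Delta\max_{0\le j\le J}\ \sup_{\|f\|_3\le1}\big\|(P_\Delta^{\kappa_j}-\tilde P_\Delta^{\kappa_j})f\big\|_{-1}.$$

**Proposition 3.** *For all $\theta,\tilde\theta\in\Theta$ and $\Delta\le\Delta_1$, we have $\tilde I_J\lesssim I_J+d(\theta,\tilde\theta)$. Moreover, for complex $|\kappa|\le1$,*
$$\|(\mathcal L_\kappa-\tilde{\mathcal L}_\kappa)f\|_{-3}\lesssim\big(d(\theta,\tilde\theta)+I_J\wedge\tilde I_J\big)\|f\|_{J+3}.$$

Thus the generator is a Lipschitz function of one transition operator, up to an arbitrarily high moment of $\nu$.

### 3.2 Preliminary estimator

For $\tilde\theta\in\Theta$, define the contrast
$$\gamma_n(\tilde\theta)=\max_{0\le j\le J}\ \sup_{\|f\|_3\le1}\Big\|\frac1{N\Delta}\sum_{k=0}^{N-1}\Big(e^{\kappa_j(X_{(k+1)\Delta}-X_{k\Delta})}f(X_{(k+1)\Delta})-\tilde P_\Delta^{\kappa_j}f(X_{k\Delta})\Big)\mathsf D_{X_{k\Delta}}\Big\|_{-1}.$$
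Let $\hat\theta$ minimise $\gamma_n$ over $\Theta$ up to $n^{-p}$. This is a minimum distance estimator, in the spirit of Neumann and Reiß (2009).

The contrast is continuous in the operators $\tilde P^{\kappa_j}_\Delta$, which belong to the separable space of compact operators from $H^3$ to $H^1$. Hence $\hat\theta$ can be chosen measurably in a countable subset of $\Theta$.

**Lemma 4.** *Under A1–A2, $\mathbb E\big(d(\theta,\hat\theta)^2\big)\lesssim1/(n\Delta)$.*

### 3.3 Corrected estimator

We combine several lags, as in Stanton (1997):
$$U_{k\Delta}=\frac1\Delta\sum_{l=1}^Jw_l\,(X_{(k+l)\Delta}-X_{k\Delta})^p,\qquad w_l=\frac{(-1)^{l+1}}{l}\binom Jl .$$
The bias of this statistic is the periodic function $\beta_\theta(x)=\mathbb E_x(U_0)-M_p(x)$. It is not small when $\Delta$ is fixed, but it depends stably on the transition operator.

**Lemma 5.** *For $\theta,\tilde\theta\in\Theta$ and $\Delta\le\Delta_1$,*
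$$\|\beta_\theta\|_1\lesssim\Delta^J,\qquad\|\beta_\theta-\beta_{\tilde\theta}\|_{-m}\lesssim\Delta^J\big(d(\theta,\tilde\theta)+I_J\wedge\tilde I_J\big).$$

Let $\mathscr M_p$ be the set of functions $M_p$ of the models in $\Theta$. We define $\hat M_p$ as a measurable minimiser over $t\in\mathscr M_p$, up to $n^{-p}$, of
$$\Gamma_n(t)=\Big\|\frac1N\sum_{k=0}^{N-1}\big(U_{k\Delta}-\beta_{\hat\theta}(X_{k\Delta})-t(X_{k\Delta})\big)\mathsf D_{X_{k\Delta}}\Big\|_{-m}.$$
The estimator uses $K$, $p$, $J$ and $\Delta$. It does not use $\nu$ or $\delta$.

**Theorem 6.** *Under A1–A2, for every $\varepsilon\in(0,1)$,*
$$\mathbb E\big(\|\hat M_p-M_p\|_{-m}^2\big)\lesssim V_n,\qquad\mathbb E\big(\|\hat M_p-M_p\|_\infty^2\big)\lesssim V_n^{1-\varepsilon},$$
*where*
$$V_n=\frac{I_{2p}}{n\Delta}+\frac{\Delta^{p-2}}n+\Delta^{2J}I_J^2 .$$

When the jumps are small, so is $M_4$, and the relevant loss is the relative error. Set
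$$r_n=\frac{\Delta}{\sqrt n}+\frac{\delta^4}{n\Delta}.$$

**Corollary 7.** *Assume A1–A2, and let $\theta\in\Theta_\delta$ be multiplicative with $\nu\neq0$. Take $p=4$ and $J\ge6$, and put $\hat\xi=\hat M_4^{1/4}$. If*
$$e_n:=\frac{\Delta}{I_4\sqrt n}+\Big(\frac{\delta^4}{I_4\,n\Delta}\Big)^{1/2}+(\delta\Delta)^{J-4}\le1,$$
*then for every $\varepsilon\in(0,1)$,*
$$\mathbb E\,\Big\|\frac{\hat\xi}{I_4^{1/4}\xi}-1\Big\|_\infty\lesssim e_n^{1-\varepsilon}.$$
*In particular, the relative error tends to $0$ if $\delta\Delta\to0$ and $I_4/r_n\to\infty$.*

Detection needs no condition on $\delta\Delta$. Take $p=J=4$ and set $S_n=\int_0^1\hat M_4+\Delta^4I_4(\hat\theta)$.

**Corollary 8.** *Assume A1–A2, and let $\alpha\in(0,1)$. There are constants $C_\alpha,A_\alpha$ such that the event $\{S_n>C_\alpha\Delta/\sqrt n\}$ has probability at most $\alpha$ when $\nu=0$, and at least $1-\alpha$ when $\theta\in\Theta_\delta$ and $I_4\ge A_\alpha r_n$.*

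### 3.4 Comparison with earlier estimators

Take $\nu=(\mathsf D_\delta+\mathsf D_{-\delta})/(2\delta^2)$, so that $I_2=1$ and $I_4=\delta^2$. A threshold, or the uncorrected fourth moment, needs $\delta\gg\sqrt\Delta$. Corollary 7 only needs $\delta\gg\sqrt\Delta\,n^{-1/4}$ and $\delta\Delta\to0$. At a fixed step it covers the whole range $n^{-1/4}\ll\delta\ll1$, in which every increment contains many jumps.

The scale $\Delta/\sqrt n$ for $I_4$ is the one found by Carpentier et al. (2021) for symmetric Lévy processes. Unknown state-dependent coefficients therefore do not move it.

When $\Delta$ itself is polynomially small, $\beta_\theta$ is negligible for large $J$, and extrapolation alone gives the upper bound. Proposition 3 is what allows larger steps.

Theorem 6 does not contain the result of Schmisser (preprint). She allows Lipschitz coefficients on the real line and unbounded jumps, and adapts to a finite regularity. Her estimator is also easy to compute, whereas ours is designed to establish the rate.

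## 4 Lower bounds

For $p\ge3$, set
$$\rho_n=\delta^{p-2}\wedge\frac{(\delta+\sqrt\Delta)^{p-1}}{\sqrt{n\Delta}} .$$
A *Lévy model* is a model with constant $b$ and $\sigma$, and with $\xi=1$.

**Theorem 9.** *Assume A2, and let $p\ge3$ and $0<\delta\le1$. Distances below are total variation distances between the laws of the sample.*

a. *There are two Lévy models in $\Theta_\delta$, at distance at most $1-c$, whose values of $M_p$ differ by at least $c\rho_n$.*

b. *Let $A>0$ and $0<v\le Ar_n\wedge(\delta^2/4)$. For $n\ge n_0(A)$ there are three Lévy models in $\Theta_\delta$, with $I_4=0$, $v$ and $2v$, at mutual distances at most $\omega(A)<1$. Moreover $\omega(A)\to0$ as $A\to0$.*

c. *Suppose that $\delta_n\Delta_n=n^{-o(1)}$. There is a sequence $K$ such that, for large $n$, the corresponding class $\Theta_{\delta_n}$ contains two models at distance $o(1)$ whose values of $M_p(0)$ differ by at least $n^{-o(1)}$.*

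Part b shows that $r_n$ cannot be improved in Corollaries 7 and 8. Its restriction on $v$ is natural, since $I_4\le K_0\delta^2$ on $\Theta_\delta$.

Let $w$ be a fixed smooth periodic function with $\int_0^1w=1$. Define the minimax risks
$$R_n^w=\inf_{\hat S}\sup_{\theta\in\Theta_\delta}\mathbb E\Big|\hat S-\int_0^1wM_p\Big|,\qquad R_n^\infty=\inf_{\hat M}\sup_{\theta\in\Theta_\delta}\mathbb E\|\hat M-M_p\|_\infty .$$

**Corollary 10.** *Assume A1–A2, and let $p\ge3$, $\delta=\delta_n\in(0,1]$ and $\Delta=\Delta_n$.*

a. *If $\delta\Delta\le n^{-c_1}$ for some $c_1>0$ and all large $n$, then for every $K$, every $\varepsilon>0$ and all large $n$,*
$$R_n^w\asymp\rho_n,\qquad\rho_n\lesssim R_n^\infty\lesssim n^\varepsilon\rho_n .$$

b. *Otherwise there is a sequence $K$ for which $R_n^\infty\ge n^{-o(1)}$ along a subsequence, although $\rho_n\lesssim n^{-c_0/2}$.*

## 5 Proof

### 5.1 Proof of Lemma 1

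We say that an operator has *order* $r$ if it maps $H^{s+r}$ to $H^s$ for every $s\in\mathbb Z$, with norm bounded uniformly in $\theta$ and $|\kappa|\le1$.

**Bounds on the generator.** By Taylor's formula,
$$\mathcal L_\kappa=(a+\mathcal K_\kappa)(\partial+\kappa)^2+b(\partial+\kappa),\qquad\mathcal K_\kappa f(x)=\int\!\!\int_0^1(1-v)\chi^2e^{\kappa v\chi}f(x+v\chi)\,dv\,\nu(dz).$$
By A1b, $x\mapsto x+v\chi(x,z)$ is a diffeomorphism of the circle. All its derivatives, and those of its inverse, are uniformly bounded. Composition with this map, and the adjoint of that composition, are thus bounded on $H^s$ for $s\ge0$. By duality, composition has order $0$.

The weight in $\mathcal K_\kappa$ is $O(z^2)$, together with all its $x$-derivatives. Hence $\mathcal K_\kappa$ has order $0$, and $\mathcal L_\kappa$ and $\mathcal L_\kappa^*$ have order $2$.

Using $\chi f'(x+v\chi)=\partial_v[f(x+v\chi)]$ and integrating by parts in $v$, we get
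$$[\partial,\mathcal K_0]f=\int\!\!\int_0^1\chi\,\partial_x\chi\;f(x+v\chi)\,dv\,\nu(dz),$$
$$(\mathcal K_\kappa-\mathcal K_0)\partial f=-\int\!\!\int_0^1\chi\,\partial_v\big[(1-v)(e^{\kappa v\chi}-1)\big]f(x+v\chi)\,dv\,\nu(dz).$$
Both weights are again $O(z^2)$, so both operators have order $0$. Therefore $[\partial,\mathcal L]$ has order $2$, and $\mathcal L_\kappa-\mathcal L$ has order $1$.

Put $\Lambda=1+\partial$. For $s\ge1$,
$$[\Lambda^s,\mathcal L]=\sum_{i=0}^{s-1}\Lambda^i[\partial,\mathcal L]\Lambda^{s-1-i},\qquad[\Lambda^{-s},\mathcal L]=-\Lambda^{-s}[\Lambda^s,\mathcal L]\Lambda^{-s}.$$
Thus $[\Lambda^s,\mathcal L]$ has order $s+1$ for every $s\in\mathbb Z$.

**Bounds on the semigroup.** For smooth $f$ we have $2\,\mathrm{Re}(\bar f\mathcal Lf)\le\mathcal L|f|^2-2a|f'|^2$. Since $\mathcal L^*1$ is bounded, integration gives $\mathrm{Re}\langle\mathcal Lf,f\rangle\le-c\|f\|_1^2+C\|f\|_0^2$. Apply this to $\Lambda^sf$. The commutator and $\mathcal L_\kappa-\mathcal L$ contribute $O(\|f\|_{s+1}\|f\|_s)$, so
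$$\mathrm{Re}\langle\Lambda^s\mathcal L_\kappa f,\Lambda^sf\rangle\le-c\|f\|_{s+1}^2+C\|f\|_s^2 .$$
Hence $C-\mathcal L_\kappa$ defines a bounded coercive form on $H^{s+1}\subset H^s$. Such a form generates an analytic semigroup with the bounds of part a (Kato (1995), Chapters VI and IX).

These semigroups agree for different $s$, because their resolvents do. For smooth $f$, the function $e^{t\mathcal L_\kappa}f(x)$ is therefore smooth in $(t,x)$, and Itô's formula identifies it with $P_t^\kappa f(x)$. All exponential moments needed here are finite, since the coefficients and the jumps are bounded. By duality, the adjoint semigroup satisfies the same bounds.

**Eigenfunctions.** Let $\kappa\in[0,1]$. For large $C$, the resolvent $(C-\mathcal L_\kappa)^{-1}=\int_0^\infty e^{-Ct}P_t^\kappa dt$ is positive. It maps $H^0$ to $H^1$, so it is compact on the continuous periodic functions. Its spectral radius is positive, because $P_t^\kappa1\ge e^{-K_0t}$ by Jensen's inequality.

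By the Krein–Rutman theorem, this spectral radius is an eigenvalue with a nonnegative eigenfunction $h$ and a nonnegative eigenmeasure $\ell$. We give both mass one. Then $\mathcal L_\kappa h=\lambda h$ and $\mathcal L_\kappa^*\ell=\lambda\ell$, and $\lambda=\int\mathcal L_\kappa1\,d\ell$ is bounded. Both $h$ and $\ell$ are bounded in $H^{-1}$. By the smoothing estimate of part a, they are bounded in every $H^s$.

**Lower bounds.** Let $f$ be real, smooth and periodic. The inequality $e^y-1\ge y$ gives
$$e^{-f}\mathcal L_\kappa e^f\ge\kappa b+\mathcal Lf+a(\kappa+f')^2 .$$
Since $\mathcal L^*1$ is bounded and has mean zero, $|\int_0^1\mathcal Lf|\lesssim\|f'\|_0$. Consequently, an upper bound on $\int_0^1e^{-f}\mathcal L_\kappa e^f$ gives a bound on $\|f'\|_0$, and hence on the oscillation of $f$.

Take $f=\ln(h+\eta)$, and then $f=-\ln(\ell+\eta)$, with $\eta>0$. The integral equals, respectively,
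$$\int_0^1\frac{\lambda h+\eta\,\mathcal L_\kappa1}{h+\eta}\qquad\text{and}\qquad\int_0^1\frac{\lambda\ell+\eta\,\mathcal L^*_\kappa1}{\ell+\eta}.$$
Both are bounded uniformly in $\eta$. Letting $\eta\to0$ gives $h,\ell\gtrsim1$.

**Spectral gap.** For real smooth $g$, a direct computation gives
$$(\mathcal L_\kappa-\lambda)(hg^2)-2g(\mathcal L_\kappa-\lambda)(hg)=2ahg'^2+\int e^{\kappa\chi}h(x+\chi)\big(g(x+\chi)-g(x)\big)^2\nu(dz).$$
Let $f$ be real and smooth with $\langle f,\ell\rangle=0$, and put $g_t=e^{-\lambda t}P_t^\kappa f/h$. Then $\int_0^1 g_th\ell=0$. Integrating the identity against $\ell$ and using Poincaré's inequality,
$$\frac d{dt}\int_0^1g_t^2h\ell\le-2\int_0^1a\,g_t'^2h\ell\le-c\int_0^1g_t^2h\ell .$$
This proves the decay in $H^0$. For $t\ge2$, the decay in $H^s$ follows because $P_1^\kappa$ maps $H^s$ to $H^0$ and $H^0$ to $H^s$. For $t\le2$ it follows from part a. $\square$

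### 5.2 Proof of Lemma 2

**Diffusions.** We adapt the transformation of Darboux and Crum (1955). Let $\mathcal A=a\partial^2+b\partial+V$ have smooth real periodic coefficients, with $a>0$. Let $u_0,\dots,u_J$ be real functions without zeros such that $\mathcal Au_j=\lambda_ju_j$ and $u_j(x+1)=e^{\kappa_j}u_j(x)$, for distinct real numbers $\kappa_j$.

*Claim. Every nontrivial linear combination of $u_0,\dots,u_J$ has at most $J$ real zeros, counted with multiplicity.*

We argue by induction over all integers $J\ge0$. The case $J=0$ is clear. For $j\ge1$, the function $v_j=u_j/u_0$ satisfies
$$av_j''+\bar bv_j'=(\lambda_j-\lambda_0)v_j,$$
where $\bar b=b+2au_0'/u_0$ is periodic. With $B=\exp\int_0^\cdot\bar b/a$, this reads $(Bv_j')'=(\lambda_j-\lambda_0)Bv_j/a$. So $Bv'_j$ is either strictly monotone or constant.

A zero of $v_j'$ at $x$ gives another zero at $x+1$, and so forces $v_j'\equiv0$. This is impossible, since $\kappa_j\ne\kappa_0$. Thus $v_1',\dots,v_J'$ have no zeros. They have the distinct multipliers $e^{\kappa_j-\kappa_0}$, and they are eigenfunctions of $a\partial^2+(a'+\bar b)\partial+\bar b'$.

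If $\sum_{j\ge0}\alpha_ju_j$ has $J+1$ zeros, then $\sum_{j\ge1}\alpha_jv_j'$ has at least $J$ zeros by Rolle's theorem. By induction $\alpha_1=\dots=\alpha_J=0$, and then $\alpha_0=0$. This proves the claim.

It follows that $\mathbf W(x)$ is invertible at every $x$, and that $q_x$ has no zero other than $x$. The jointly continuous function $q_x(y)/(y-x)^J$ equals $1$ on the diagonal, so it is positive everywhere.

**Uniformity.** Suppose that the lemma fails. For each $i$, choose a model that violates it with $\varepsilon_0=1/i$. Along this sequence $I_J\to0$, and so $I_3\to0$ by Hölder's inequality.

By Lemma 1 and the Arzelà–Ascoli theorem, we may assume that the $\lambda_{\kappa_j}$ converge, and that $b$, $M_2$ and the $h_{\kappa_j}$ converge with all their derivatives. Locally uniformly,
$$\mathcal Lu_j=bu_j'+\tfrac12M_2u_j''+O(I_3).$$
The limits of the $u_j$ are therefore positive eigenfunctions of a non-degenerate diffusion operator, and the claim applies to them.

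Thus $\det\mathbf W$ converges uniformly to a function without zeros. By Taylor's formula with integral remainder, $q_x(y)/(y-x)^J$ converges to a positive function, uniformly on $\{0\le x\le1,\ |y-x|\le K_0\}$. Since $q_{x+1}(y+1)=q_x(y)$ and $J$ is even, this is a contradiction. $\square$

### 5.3 Proof of Proposition 3

Write $d=d(\theta,\tilde\theta)$. By symmetry, it suffices to prove the second bound with $I_J$ in place of $I_J\wedge\tilde I_J$. Both bounds are trivial if $I_J>\varepsilon_0$, so we assume $I_J\le\varepsilon_0$.

**Action on the eigenfunctions.** Fix $\kappa=\kappa_j$, and omit the index from $\lambda,h,\ell$. The function $\varrho=\tilde P^\kappa_\Delta h-e^{\lambda\Delta}h$ satisfies $\|\varrho\|_{-1}\lesssim\Delta d$. Pairing it with $\tilde\ell$ gives
$$(e^{\tilde\lambda\Delta}-e^{\lambda\Delta})\langle h,\tilde\ell\rangle=\langle\varrho,\tilde\ell\rangle .$$
The eigenvalues are real and bounded, and $\langle h,\tilde\ell\rangle\gtrsim1$. Hence $|\lambda-\tilde\lambda|\lesssim d$.

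Set $S=e^{-\tilde\lambda\Delta}\tilde P_\Delta^\kappa$ and $g=h-\tilde h\,\langle h,\tilde\ell\rangle/\langle\tilde h,\tilde\ell\rangle$. Both $g$ and $g-Sg=h-Sh$ are orthogonal to $\tilde\ell$, and $\|h-Sh\|_{-1}\lesssim\Delta d$. By Lemma 1b,
$$\|g\|_{-1}=\Big\|\sum_{i\ge0}S^i(g-Sg)\Big\|_{-1}\lesssim\Delta d\sum_{i\ge0}e^{-ci\Delta}\lesssim d .$$
Since $(\tilde{\mathcal L}_\kappa-\mathcal L_\kappa)h=(\tilde{\mathcal L}_\kappa-\tilde\lambda)g+(\tilde\lambda-\lambda)h$, we obtain
$$\|E_j\|_{-3}\lesssim d,\qquad\text{where }E_j=(\tilde{\mathcal L}_{\kappa_j}-\mathcal L_{\kappa_j})h_{\kappa_j}.\tag2$$

**Bound of $\tilde I_J$.** By Lemmas 1 and 2, $\mathbf W^{-1}$ is bounded with all its derivatives. Hence $q_x=\sum_j\alpha_j(x)e^{-\kappa_jx}u_j$, where the $\alpha_j$ are periodic and bounded in $H^3$. Also $q_x(y)\asymp(y-x)^J$ for $|y-x|\le K_0$.

The function $q_x$ vanishes at $x$ together with its first two derivatives. Therefore
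$$\tilde{\mathcal L}q_x(x)=\int q_x(x+\tilde\chi)\,\tilde\nu(dz)\asymp\tilde I_J,\qquad\mathcal Lq_x(x)\asymp I_J .$$
This use of positivity goes back to Pawula (1967). The difference of the two quantities is $\sum_j\alpha_j(x)E_j(x)$. Integrating over $[0,1]$ and using (2) gives $\tilde I_J\lesssim I_J+d$.

**Action on a general function.** Let $f$ be smooth and periodic. Now let $\alpha(x)$ solve
$$\mathbf W(x)\alpha(x)=\big((\partial+\kappa)^if(x)\big)_{0\le i\le J}.$$
Then $\|\alpha_j\|_3\lesssim\|f\|_{J+3}$. The function
$$\Phi_x(y)=e^{\kappa(y-x)}f(y)-\sum_j\alpha_j(x)e^{-\kappa_jx}u_j(y)$$
vanishes at $y=x$ together with its first $J$ derivatives. Hence $|\Phi_x(y)|\lesssim\|f\|_{J+3}|y-x|^{J+1}$ for $|y-x|\le K_0$. We have
$$(\tilde{\mathcal L}_\kappa-\mathcal L_\kappa)f(x)=\sum_j\alpha_j(x)E_j(x)+(\tilde{\mathcal L}-\mathcal L)\Phi_x(x).$$
By (2), the sum is $O(d\|f\|_{J+3})$ in $H^{-3}$. The last term is $O((I_J+\tilde I_J)\|f\|_{J+3})$, uniformly in $x$. The bound of $\tilde I_J$ completes the proof. $\square$

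### 5.4 Proof of Lemma 4

**The empirical measure.** Set $\hat\ell=N^{-1}\sum_{k<N}\mathsf D_{X_{k\Delta}}$ and $\zeta=\|\hat\ell-\ell_0\|_{-1}$. We first show that, for every $q\ge1$,
$$\mathbb E(\zeta^{2q})\lesssim T^{-q}.\tag3$$
Let $f_l(x)=e^{2\mathrm i\pi lx}$ and $\bar f_l=f_l-\langle f_l,\ell_0\rangle$. By Lemma 1, $\|P_t^0\bar f_l\|_\infty\lesssim e^{-ct}$, uniformly in $l$.

Split the sum $\sum_{k<N}\bar f_l(X_{k\Delta})$ into $\lceil1/\Delta\rceil$ sums with time step $t_1=\lceil1/\Delta\rceil\Delta\ge1$. Each has at most $T+1$ terms. The function $G=\sum_{i\ge0}P^0_{it_1}\bar f_l$ is bounded, and $\bar f_l=G-P^0_{t_1}G$. Each sum is therefore a bounded term plus a martingale with bounded increments, and its $L^{2q}(\mathbb P)$ norm is $O(\sqrt T)$.

Thus every Fourier coefficient of $\hat\ell-\ell_0$ is $O(T^{-1/2})$ in $L^{2q}(\mathbb P)$. Since $\sum_l(1+l^2)^{-1}<\infty$, Minkowski's inequality gives (3).

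Both $\ell_0$ and $1/\ell_0$ are bounded in every $H^s$, and $\|\varphi(\hat\ell-\ell_0)\|_{-1}\lesssim\zeta\|\varphi\|_1$. So for $s\ge1$ and every $\varphi\in H^1$, random or not,
$$\|\varphi\|_{-s}\lesssim\|\varphi\hat\ell\|_{-s}+\zeta\|\varphi\|_1,\qquad\|\varphi\hat\ell\|_{-s}\lesssim\|\varphi\|_{-s}+\zeta\|\varphi\|_1 .\tag4$$

**The contrast at the true model.** For fixed $f$, the summands in $\gamma_n(\theta)$ are martingale differences in $H^{-1}$. Put $Y=X_\Delta-X_0$. Itô's formula gives $\mathbb E_xe^{\pm3Y}\le e^{C\Delta}$. For $f=f_l$, the conditional variance of the scalar factor is therefore at most
$$\mathbb E_x\big|e^{(\kappa_j+2\mathrm i\pi l)Y}-1\big|^2\lesssim(1+l^2)\,\mathbb E_x\big(\cosh(3Y)-1\big)\lesssim(1+l^2)\Delta .$$
We bound the operator norm by the Hilbert–Schmidt norm and get
$$\mathbb E\big(\gamma_n(\theta)^2\big)\lesssim\sum_l\frac1{(1+l^2)^3}\,\frac{1+l^2}{N\Delta}\lesssim\frac1T .$$

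**Conclusion.** Let $\|f\|_3\le1$ and $\varphi=\Delta^{-1}(P_\Delta^{\kappa_j}-\hat P_\Delta^{\kappa_j})f$, where $\hat P$ belongs to $\hat\theta$. In both models $P_\Delta^\kappa f-f=\int_0^\Delta P_t^\kappa\mathcal L_\kappa f\,dt$, so $\|\varphi\|_1\lesssim1$. Moreover
$$\|\varphi\hat\ell\|_{-1}\le\gamma_n(\theta)+\gamma_n(\hat\theta)\le2\gamma_n(\theta)+n^{-p}.$$
By (4), $d(\theta,\hat\theta)\lesssim\gamma_n(\theta)+\zeta+n^{-1}$, and the lemma follows. $\square$

### 5.5 Proof of Lemma 5

Let $\phi(t,x)=\mathbb E_x(X_t-x)^p$. Then $\phi(0,\cdot)=0$ and $\partial_t\phi(0,\cdot)=M_p$. The weights satisfy $\sum_lw_ll=1$, and $\sum_lw_ll^i=0$ for $2\le i\le J$. Taylor's formula gives
$$\beta_\theta=\frac1\Delta\sum_{l=1}^Jw_l\int_0^{l\Delta}\frac{(l\Delta-t)^J}{J!}\,\partial_t^{J+1}\phi(t,\cdot)\,dt .$$
The function $\phi(t,\cdot)$ is the $p$-th derivative at $0$ of the entire function $\kappa\mapsto P_t^\kappa1$. By Cauchy's formula,
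$$\partial_t^{J+1}\phi(t,\cdot)=\frac{p!}{2\mathrm i\pi}\oint_{|\kappa|=1}P_t^\kappa\mathcal L_\kappa^{J+1}1\;\frac{d\kappa}{\kappa^{p+1}} .$$
Lemma 1a now gives $\|\beta_\theta\|_1\lesssim\Delta^J$.

For two models, Duhamel's formula and a telescoping sum give
$$\begin{aligned}P_t^\kappa\mathcal L_\kappa^{J+1}1-\tilde P_t^\kappa\tilde{\mathcal L}_\kappa^{J+1}1&=\int_0^t\tilde P^\kappa_{t-v}(\mathcal L_\kappa-\tilde{\mathcal L}_\kappa)P_v^\kappa\mathcal L_\kappa^{J+1}1\,dv\\&\quad+\sum_{i=0}^J\tilde P_t^\kappa\tilde{\mathcal L}_\kappa^{\,i}(\mathcal L_\kappa-\tilde{\mathcal L}_\kappa)\mathcal L_\kappa^{J-i}1 .\end{aligned}$$
Here $t\le J\Delta_1$. The functions to the right of $\mathcal L_\kappa-\tilde{\mathcal L}_\kappa$ are bounded in $H^{J+3}$. The operators to its left are bounded from $H^{-3}$ to $H^{-3-2J}=H^{-m}$. Proposition 3 gives the second bound. $\square$

### 5.6 Proof of Theorem 6

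**The centred term.** Let
$$Z=\frac1N\sum_{k<N}\big(U_{k\Delta}-M_p(X_{k\Delta})-\beta_\theta(X_{k\Delta})\big)\mathsf D_{X_{k\Delta}}.$$
Two summands whose indices differ by at least $J$ are orthogonal in $L^2(\mathbb P;H^{-1})$. For $t\le J\Delta_1$, the Burkholder–Davis–Gundy and Kunita inequalities (Applebaum (2009), Theorem 4.4.23) give $\mathbb E|X_t-X_0|^{2p}\lesssim t^p+tI_{2p}$. Hence
$$\mathbb E\|Z\|_{-1}^2\lesssim\frac{\mathbb E(U_0^2)}n\lesssim\frac{\Delta^{p-2}}n+\frac{I_{2p}}{n\Delta}.$$

**The weak norm.** Set $g=\hat M_p-M_p$ and $\underline I=I_J\wedge I_J(\hat\theta)$. By the definition of $\hat M_p$, $\|g\hat\ell\|_{-m}\le2\Gamma_n(M_p)+n^{-p}$. By (4) and Lemma 5,
$$\Gamma_n(M_p)\le\|Z\|_{-m}+\|(\beta_\theta-\beta_{\hat\theta})\hat\ell\|_{-m}\lesssim\|Z\|_{-1}+\Delta^J\big(d(\theta,\hat\theta)+\zeta+\underline I\big).$$
By (4) again, $\|g\|_{-m}\le C\|g\hat\ell\|_{-m}+C\zeta\|g\|_1$.

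To absorb the last term, take an integer $q\ge\max(2,\,2p/c_0,\,1/\varepsilon)$ and put $r=q+m(q-1)$. The set $\mathscr M_p$ is bounded in $H^r$, so interpolation gives
$$\|g\|_\infty\lesssim\|g\|_1\le\|g\|_{-m}^{1-1/q}\|g\|_r^{1/q}\lesssim\|g\|_{-m}^{1-1/q}.\tag5$$
By Young's inequality, $C\zeta\|g\|_1\le\frac12\|g\|_{-m}+C'\zeta^q$. Collecting terms,
$$\|g\|_{-m}\lesssim R+\Delta^J\underline I,\qquad R=\|Z\|_{-1}+\Delta^J\big(d(\theta,\hat\theta)+\zeta\big)+\zeta^q+n^{-p}.\tag6$$
Since $J\ge p$, we have $\Delta^{2J}/T\lesssim\Delta^{p-2}/n$. By A2b, $T^{-q}\le n^{-2p}\lesssim\Delta^{p-2}/n$. Lemma 4 and (3) therefore give
$$\mathbb E(R^2)\lesssim\frac{\Delta^{p-2}}n+\frac{I_{2p}}{n\Delta}.\tag7$$
This proves the first bound. The second follows from (5), Jensen's inequality and $V_n\lesssim1$. $\square$

### 5.7 Proof of Corollaries 7 and 8

On $\Theta_\delta$ we have $I_8\le\delta^4I_4$ and $I_J\le\delta^{J-4}I_4$. By A1, $M_4\asymp I_4$ pointwise, and every $t\in\mathscr M_4$ satisfies $\|t\|_r\lesssim\int_0^1t$.

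**Corollary 7.** Put $x=\|g\|_{-m}/I_4$. Theorem 6 gives $\mathbb E(x)\lesssim e_n$. Also
$$\|g\|_r\lesssim\int_0^1(M_4+\hat M_4)\lesssim I_4(1+x).$$
The interpolation inequality in (5) gives
$$\|g\|_\infty/I_4\lesssim x^{1-1/q}(1+x)^{1/q}\le x^{1-1/q}+x.$$
We conclude with Jensen's inequality and the bound $|y^{1/4}-1|\le|y-1|$ for $y\ge0$.

**Corollary 8.** If $\nu=0$, then (6) gives $\int_0^1\hat M_4\lesssim R$, and Proposition 3 gives $I_4(\hat\theta)\lesssim d(\theta,\hat\theta)$. Hence $\mathbb E(S_n)\lesssim\mathbb E(R)\lesssim\Delta/\sqrt n$, and Markov's inequality provides $C_\alpha$.

For a general model, (6) gives
$$I_4\lesssim\int_0^1\hat M_4+\|g\|_{-m}\lesssim S_n+R .$$
Suppose that $I_4\ge Ar_n$ with $A$ large. Then $S_n\le C_\alpha\Delta/\sqrt n$ implies $R\ge cI_4$. By (7), this event has probability $O(A^{-1}+A^{-1/2})$. $\square$

### 5.8 Proof of Theorem 9

The following lemma is a variant, for any number of matched cumulants, of the Gaussian approximation bounds of Carpentier et al. (2021).

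**Lemma 11.** *Let $q\ge3$. Consider two Lévy processes with bounded jumps, Gaussian variances at least $1/2$, and equal cumulants of orders $1,\dots,q-1$. Suppose that their Lévy measures differ by a finite signed measure $\tau$ carried by $[-\sqrt\Delta,\sqrt\Delta]$. Then their densities $f_0,f_1$ at time $\Delta$ satisfy*
$$\mathsf H:=\big\|\sqrt{f_1}-\sqrt{f_0}\big\|_{L^2(\mathbb R)}\le\frac{2\cdot6^{q/2}}{\sqrt{q!}}\;\Delta\int\Big|\frac z{\sqrt\Delta}\Big|^q|\tau|(dz).$$

*Proof.* Interpolate the two characteristic exponents linearly, and let $f_t$, $0\le t\le1$, be the resulting densities. The Taylor polynomial of degree $q-1$ of the difference of the exponents is zero. That difference therefore equals $\int\big(e^{\mathrm iuz}-\sum_{j<q}(\mathrm iuz)^j/j!\big)\tau(dz)$, and
$$\partial_tf_t(y)=\Delta\int\!\!\int_0^1\frac{(1-v)^{q-1}}{(q-1)!}(-z)^qf_t^{(q)}(y-vz)\,dv\,\tau(dz).$$

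Each $f_t$ is a mixture of translates of the $\mathcal N(0,\Delta/2)$ density $\varphi$. Let $|z|\le\sqrt\Delta$ and $s=z\sqrt{2/\Delta}$, so that $s^2\le2$. By the Cauchy–Schwarz inequality,
$$\int\frac{f_t^{(q)}(y-z)^2}{f_t(y)}dy\le\int\frac{\varphi^{(q)}(y-z)^2}{\varphi(y)}dy=\Big(\frac2\Delta\Big)^qe^{s^2}\,\mathbb E\big(\mathrm{He}_q(\mathcal N+s)^2\big),$$
where $\mathcal N$ is standard normal and $\mathrm{He}_q$ is the Hermite polynomial. The expectation equals
$$\sum_{i=0}^q\binom qi^2i!\,s^{2(q-i)}\le q!\,(1+s^2)^q\le3^qq!.$$
The lemma follows from Minkowski's inequality and $\mathsf H\le\frac12\int_0^1\|\partial_tf_t/\sqrt{f_t}\|_{L^2}\,dt$. $\square$

In a Lévy model, $X_0$ is uniform and the increments are independent and identically distributed. The distance between two sample laws is at most $\sqrt n\,\mathsf H$. It also stays away from $1$, for large $n$, when $n\mathsf H^2$ is bounded.

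**Part a, $\delta\ge\sqrt\Delta$.** For $i=0,1$, take $\sigma=1$, $b_i=i/\sqrt T$ and $\nu_i=(1+i\delta/\sqrt T)\,\delta^{-2}\mathsf D_\delta$. In both models
$$X_t=X_0+W_t+\delta\Pi_t-t/\delta,$$
where $\Pi$ is a Poisson process whose intensity is the mass of $\nu_i$. The Kullback divergence between the two laws of $\Pi$ on $[0,T]$ is at most $T\delta^{-2}(\delta/\sqrt T)^2=1$. The values of $M_p$ differ by $\delta^{p-1}/\sqrt T\gtrsim\rho_n$.

**Part a, $\delta<\sqrt\Delta$.** Let
$$\tau=\eta\,\rho_n\delta^{-p}\sum_{i=0}^p(-1)^{p-i}\binom pi\mathsf D_{\delta(i+1)/(p+1)},$$
where $\eta>0$ is a small constant. Take $b=0$ and $\sigma=1$, and let the Lévy measures be the positive and negative parts $\tau^+$ and $\tau^-$. Both satisfy A1c, since $\rho_n\le\delta^{p-2}$.

The measure $\tau$ annihilates polynomials of degree less than $p$, and $\int z^p\tau(dz)\asymp\eta\rho_n$. Lemma 11 with $q=p$ gives $\mathsf H\lesssim\eta\rho_n\Delta^{1-p/2}\lesssim\eta/\sqrt n$.

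**Part b.** For $i=0,1,2$, take $b=0$ and $\nu_i=iv\,(\mathsf D_y+\mathsf D_{-y})/(2y^4)$, so that $I_4=iv$.

If $\delta^4/T\ge\Delta/\sqrt n$, choose $y=\delta$ and $\sigma=1$. Then $I_2\le1/2$, and the expected number of jumps on $[0,T]$ is at most $4A$. When there is no jump, the three models produce the same Brownian motion. Their distances are thus at most $1-e^{-4A}$.

Otherwise $v\le2A\Delta/\sqrt n$. Choose $y=\delta\wedge\sqrt\Delta$ and $\sigma_i^2=1-iv/y^2$, which is at least $1/2$ for large $n$. The first three cumulants agree. Lemma 11 with $q=4$ gives $\mathsf H\lesssim v/\Delta\lesssim A/\sqrt n$.

**Part c.** We apply the same change of variable to two indistinguishable Lévy processes. Since $\delta\le1$ and $\Delta\le\Delta_1$, both $\delta$ and $\Delta$ are $n^{-o(1)}$. Put
$$q=\lceil\ln n\rceil,\qquad Q=\Big\lceil\frac q{\delta\wedge\sqrt\Delta}\Big\rceil=n^{o(1)},\qquad\eta=\exp\big(-\sqrt{\ln n\,\ln Q}\big).$$
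Then $\eta=n^{-o(1)}$, and $\eta Q^r\to0$ for every $r$. Define
$$G(y)=y+\eta\sin(2\pi Qy),\qquad z_i=\frac{2i+1}{4Q},\qquad\tau=2^{-q}\sum_{i=0}^q(-1)^i\binom qi\mathsf D_{z_i}.$$
The measure $\tau$ has total variation $1$, is carried by $(0,\delta\wedge\sqrt\Delta]$, and annihilates polynomials of degree less than $q$.

Let $Y^\pm$ be the Lévy models with $b=0$, $\sigma=1$ and Lévy measures $\tau^\pm$. Lemma 11 gives $\mathsf H\lesssim6^{q/2}/\sqrt{q!}=o(1/n)$. The samples of $X^+=G(Y^+)$ and $X^-=G(Y^-)$ are therefore at distance $o(1)$.

For large $n$, $G$ is a diffeomorphism with $G(y+1)=G(y)+1$. By Itô's formula, $X^\pm$ solves (1) with $\nu=\tau^\pm$ and, for $y=G^{-1}(x)$,
$$\sigma(x)=G'(y),\qquad\xi(x,z)=\int_0^1G'(y+vz)\,dv,$$
$$b(x)=\tfrac12G''(y)+\int\big(G(y+z)-G(y)-zG'(y)\big)\tau^\pm(dz).$$
These functions are periodic. They converge to $1$, $1$ and $0$ with all their derivatives, uniformly in $z$. So there is one sequence $K$ for which A1 holds for all large $n$. Assumption A2a is inherited from $Y^\pm$.

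Finally, $G(0)=0$ and $G(z_i)=z_i+(-1)^i\eta$. The two values of $M_p(0)$ differ by
$$2^{-q}\sum_{i=0}^q(-1)^i\binom qi\big(z_i+(-1)^i\eta\big)^p .$$
Expand the $p$-th power. The even powers of $\eta$ multiply polynomials in $z_i$ of degree at most $p<q$, so they contribute zero. The odd powers contribute positive terms. The difference is thus at least $p\,\eta\,(4Q)^{1-p}=n^{-o(1)}$. $\square$

### 5.9 Proof of Corollary 10

On $\Theta_\delta$ we have $I_{2p}\le K_0\delta^{2p-2}$ and $I_J\le K_0\delta^{J-2}$. Therefore
$$V_n^{1/2}\lesssim\frac{(\delta+\sqrt\Delta)^{p-1}}{\sqrt{n\Delta}}+(\delta\Delta)^{J-2}.$$
The first term is at least $n^{-p}$. In case a, it dominates the second once $c_1(J-2)\ge p$. The upper bounds then follow from Theorem 6 and $|\int_0^1wg|\le\|w\|_m\|g\|_{-m}$. When $\rho_n=\delta^{p-2}$, we use instead the estimator $0$, since $\|M_p\|_\infty\lesssim\delta^{p-2}$. The lower bounds follow from Theorem 9a and Le Cam's two-point method.

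In case b, $\delta\Delta=n^{-o(1)}$ along a subsequence. We apply the construction of Theorem 9c along that subsequence, and the two-point method again. $\square$

## References

Y. Aït-Sahalia. Telling from discrete data whether the underlying continuous-time model is a diffusion. *J. Finance*, 57:2075–2112, 2002.

C. Amorino and A. Gloter. Contrast function estimation for the drift parameter of ergodic jump diffusion process. *Scand. J. Stat.*, 47:279–346, 2020.

D. Applebaum. *Lévy processes and stochastic calculus*. Cambridge University Press, second edition, 2009.

F. M. Bandi and T. H. Nguyen. On the functional estimation of jump-diffusion models. *J. Econometrics*, 116:293–328, 2003.

A. Carpentier, C. Duval, and E. Mariucci. Total variation distance for discretely observed Lévy processes: a Gaussian approximation of the small jumps. *Ann. Inst. Henri Poincaré Probab. Stat.*, 57:901–939, 2021.

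J. Chorowski. Nonparametric volatility estimation in scalar diffusions: optimality across observation frequencies. *Bernoulli*, 24:2934–2990, 2018.

M. M. Crum. Associated Sturm–Liouville systems. *Quart. J. Math.*, 6:121–127, 1955.

E. Gobet, M. Hoffmann, and M. Reiß. Nonparametric estimation of scalar diffusions based on low frequency data. *Ann. Statist.*, 32:2223–2253, 2004.

L. P. Hansen, J. A. Scheinkman, and N. Touzi. Spectral methods for identifying scalar diffusions. *J. Econometrics*, 86:1–32, 1998.

T. Kato. *Perturbation theory for linear operators*. Springer, reprint of the second edition, 1995.

M. Kessler and M. Sørensen. Estimating equations based on eigenfunctions for a discretely observed diffusion process. *Bernoulli*, 5:299–314, 1999.

C. Mancini and R. Renò. Threshold estimation of Markov models with jumps and interest rate modeling. *J. Econometrics*, 160:77–92, 2011.

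M. H. Neumann and M. Reiß. Nonparametric estimation for Lévy processes from low-frequency observations. *Bernoulli*, 15:223–248, 2009.

J. Y. Park and B. Wang. Nonparametric estimation of jump diffusion models. *J. Econometrics*, 222:688–715, 2021.

R. F. Pawula. Approximation of the linear Boltzmann equation by the Fokker–Planck equation. *Phys. Rev.*, 162:186–188, 1967.

M. Reiß. Testing the characteristics of a Lévy process. *Stochastic Process. Appl.*, 123:2808–2828, 2013.

L. Rydin Gorjão, D. Witthaut, K. Lehnertz, and P. G. Lind. Arbitrary-order finite-time corrections for the Kramers–Moyal operator. *Entropy*, 23:517, 2021.

É. Schmisser. Non parametric estimation of the diffusion coefficients of a diffusion with jumps. *Stochastic Process. Appl.*, 129:5364–5405, 2019.

É. Schmisser. Non parametric estimation of the jump coefficient of a diffusion with jumps. Preprint.

R. Stanton. A nonparametric model of term structure dynamics and the market price of interest rate risk. *J. Finance*, 52:1973–2002, 1997.
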